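# An O(1/T²) Rate and Tight Communication Bounds for the Spectral Step of Federated Kernel k-Means

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated kernel k-means rests on a spectral step. Users must jointly factor $Z^*=(K-\lambda I)_+$, where $K$ is the unit-trace kernel matrix of their data. Distributed stochastic proximal gradient descent (DSPGD) is known to reach squared Frobenius error $O(1/T)$ in $T$ iterations. A variance reduced DSPGD is developed here, in which users still upload only inner products of feature vectors. The analysis shows: 1) for samples of $h$ bits, the squared error is at most $\min\{\lambda/T,\ h\lambda^2/T^2\}$, at a cost of $\tilde O(\lambda^{-2})$ bits per user and iteration; 2) for the Gaussian kernel in dimension $d\gtrsim1/\lambda$ and $d^{-O(1)}\le\varepsilon\lesssim\sqrt\lambda$, error $\varepsilon$ takes $\tilde\Theta(\lambda^{-1}\min\{\varepsilon^{-2},\sqrt d/\varepsilon\})$ bits, so the algorithm is nearly optimal among all interactive protocols; 3) the iteration error in the clustering ratio falls from $O(1/\sqrt T)$ to $\tilde O(1/T)$; 4) on large datasets the messages can be made differentially private at the same rate. The server needs time exponential in $h$. If samples may be uploaded, the first three results hold in polynomial time.

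## 1 Introduction

When data remain on users' devices, no party can form the kernel matrix on which kernel k-means depends. The paper *A Communication Efficient Federated Kernel k-Means* (Anonymous, n.d.) overcomes this with DSPGD. Each iteration draws new random features and takes a proximal step toward $Z^*$, the kernel matrix with its eigenvalues soft-thresholded at $\lambda$. A communication efficient mechanism (CEM) keeps the messages independent of the number of samples. Theorem 1 of that paper bounds the squared error by $O(1/T)$, so it asks for about $\varepsilon^{-2}$ iterations to reach error $\varepsilon$. The Nyström method has a better dependence on $\varepsilon$, but it uploads samples and its cost is linear in the dimension $d$.

Three issues arise in improving on both methods: 1) how to beat the Monte Carlo rate without uploading samples; 2) how to bound the message length, which depends on the ranks of the iterates; 3) how to tell whether a further improvement is possible.

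For the first issue, the server synthesizes landmarks from aggregated random-feature moments. The part of the kernel captured by these landmarks is evaluated exactly, and random features estimate only the rest. The total variance of this estimate need not be small. However, the proximal step is shown to be affected only by the noise that touches the leading eigenspace, and that part has variance $\tilde O(1/T)$.

For the second issue, a potential function shows that every iterate has rank $\tilde O(1/\lambda)$. In the earlier paper, the rank was bounded only empirically. Rounding is included in the analysis, so costs are counted in bits.

For the third issue, many correlation matrices are hidden in a Gaussian kernel instance so that one user can read them from an approximation of $Z^*$. An information inequality then gives a matching lower bound.

The results are compared below for constant $\lambda$ and samples of $\tilde O(d)$ bits, with logarithms omitted.

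| Method | Bits per user for error $\varepsilon$ | Samples uploaded |
|---|---|---|
| DSPGD, one-shot random features | $\varepsilon^{-2}$ at best | no |
| Nyström method | $d/\varepsilon$ | yes |
| Theorems 1 and 2 | $\min\{\varepsilon^{-2},\sqrt d/\varepsilon\}$ | no |
| Lower bound, Theorem 3 | $\min\{\varepsilon^{-2},\sqrt d/\varepsilon\}$ | allowed |

For example, at $\varepsilon=1/d$ both earlier bounds are $d^2$, while the optimal cost is $d^{3/2}$. The dependence on $\lambda$ is also tight.

## 2 Related Work

### 2.1 Distributed Kernel k-Means

Scalable kernel k-means uses either random features (Rahimi & Recht, 2008) or Nyström landmarks (Musco & Musco, 2017; Wang et al., 2019). About $1/\varepsilon$ landmarks give spectral error $\varepsilon$ for a unit-trace kernel matrix, which accounts for the second row of the table. The distributed kernel PCA of Balcan et al. (2016) also transmits selected samples.

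For analytic shift-invariant kernels, Cheng et al. (2023) preserve all clustering costs with $O(\varepsilon^{-2}\log^3(k/\varepsilon))$ features. That guarantee concerns clustering costs only. The optimality proved here concerns $Z^*$, and no optimality is claimed for clustering alone.

### 2.2 Federated Learning and Distributed Estimation

Gopalan et al. (2025) estimate the mean of a bounded function of two distributed $h$-bit samples with $O(h/\varepsilon)$ bits, by exchanging samples and removing the bias. Hadar et al. (2019) prove the information inequality used in Theorem 3 and apply it to a single correlation. Rahmani et al. (2025) study distributed covariance matrices. The new part of Theorem 3 is the reduction to the thresholded kernel matrix.

Fitting synthetic data by multiplicative weights is due to Hardt & Rothblum (2010). The squared-loss analysis used below follows Kivinen & Warmuth (1997). Learning from random moments is the subject of Gribonval et al. (2021).

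### 2.3 Stochastic Kernel PCA

The proximal iteration and its $O(1/T)$ analysis originate in Zhang et al. (2016). Ghashami et al. (2016) combine $\tilde O(\varepsilon^{-2})$ random features with Frequent Directions.

Treating a leading subspace exactly and randomizing the remainder is the principle of Hutch++ (Meyer et al., 2021). Random features corrected by interpolation at landmarks appear in Gaussian process sampling (Wilson et al., 2020). The rank bound below is a matrix analogue of the space bound for lossy counting (Manku & Motwani, 2002).

## 3 Preliminary

Samples $x_1,\dots,x_N$ are held by $M$ users. They belong to a public set $\mathcal X$ with $|\mathcal X|\le2^h$, where $h\ge1$ is an integer. The kernel satisfies
$$\kappa(x,x)=1,\qquad \kappa(x,y)=\mathbb E\,a(x)a(y)$$
for a random feature $a:\mathcal X\to[-\sqrt2,\sqrt2]$. Random Fourier features give such an $a$ for every normalized continuous shift-invariant kernel.

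Expanding the variables $a(x)$ in an orthonormal basis of their span gives
$$a(x)=\langle\omega,\phi(x)\rangle,\qquad \mathbb E\,\omega\omega^\top=I,\qquad\langle\phi(x),\phi(y)\rangle=\kappa(x,y).$$
Let $\Phi$ have rows $\phi(x_i)^\top/\sqrt N$, and put $K=\Phi\Phi^\top$ and $\Sigma=\Phi^\top\Phi$. Thus $K$ is the usual kernel matrix divided by $N$, and $\operatorname{Tr}K=1$.

The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The map $(\cdot)_+$ sets negative eigenvalues to zero. For $\lambda\in(0,1)$, the limit of DSPGD is
$$Z^*=(K-\lambda I)_+=Kg(K),\qquad g(s)=\begin{cases}1-\lambda/s,&s>\lambda,\\0,&s\le\lambda.\end{cases}$$
The function $g$ is $(1/\lambda)$-Lipschitz. For symmetric $A,B$ and Lipschitz $f$, comparing entries in the two eigenbases gives the standard inequality
$$\|f(A)-f(B)\|_F\le\operatorname{Lip}(f)\,\|A-B\|_F.\tag{1}$$

A protocol has **error $\varepsilon$** if each user outputs one row per local sample and these rows form a matrix $H$ with $\|HH^\top-Z^*\|_F\le\varepsilon$. Its **cost** is the largest number of bits that one user sends and receives. All parties know $N$ and share a random string, and local arithmetic is exact.

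Finiteness of $\mathcal X$ is a mild condition. For the unit-bandwidth Gaussian kernel on a ball of radius $R$ in $\mathbb R^d$, round each coordinate to precision $\varepsilon/\sqrt d$. This changes $K$, and by (1) also $Z^*$, by $O(\varepsilon)$ in Frobenius norm. Hence $h=O(d\log(2+Rd/\varepsilon))$ suffices.

## 4 Variance Reduced Federated Kernel k-Means

Fix the number of iterations $T\ge1$ and a failure probability $\delta\in(0,1)$. The parameters are
$$L=\ln\frac{100T}{\lambda\delta},\qquad D=\Big\lceil\frac{500L^3}{\lambda}\Big\rceil,\qquad J=\Big\lceil\frac{18}{\lambda}\Big\rceil,$$
$$n=\Big\lceil\frac{800LT}{\lambda^2}\Big\rceil,\qquad \ell=\Big\lceil\frac nh\Big\rceil,\qquad\tau=\frac{\lambda^2}{204MDL^2T^2}.$$
Every uploaded number is clipped to $[-18L^2T,18L^2T]$ and rounded to the nearest multiple of $\tau$.

### 4.1 Landmark Synthesis

Draw independent features $a_s,a_s'$ and put $f_s=a_sa_s'/2$ for $s=1,\dots,n$. For each $s$, every user uploads the sum of $f_s(x)/N$ over its samples. Let $y_s$ be the total received by the server.

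Write $q(f)$ for the mean of $f$ under a distribution $q$. Starting from the uniform distribution $q_1$ on $\mathcal X$, the server computes
$$q_{s+1}(x)\propto q_s(x)\exp\big(-(q_s(f_s)-y_s)f_s(x)\big).\tag{2}$$
It draws $z_1,\dots,z_\ell$ independently from $\bar q=\frac1n\sum_{s\le n}q_s$ and broadcasts them. Define
$$\hat\Sigma=\frac1\ell\sum_j\phi(z_j)\phi(z_j)^\top.$$
Let the columns of $E$ be orthonormal eigenvectors of $\hat\Sigma$ for all eigenvalues above $\lambda/4$, and put $P=EE^\top$. There are at most $4/\lambda$ such columns.

Update (2) takes $O(n|\mathcal X|)$ feature evaluations and is the only step that is not polynomial. If uploading samples is acceptable, the $z_j$ can instead be drawn uniformly from the data. Theorems 1, 2 and 4 hold for both choices.

### 4.2 Proximal Gradient Descent with Residual Features

A residual feature is
$$\psi=\frac1{\sqrt J}\sum_{j=1}^J\pm\,\Phi(I-P)\omega_j,$$
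with independent copies $\omega_j$ of $\omega$ and independent uniform signs. Iteration $t$ uses $D$ independent residual features:
$$A_t=\big[\Phi E,\ \psi_{t,1}/\sqrt D,\dots,\psi_{t,D}/\sqrt D\big],\qquad \xi_t=A_tA_t^\top.$$
Since $\mathbb E\psi\psi^\top=\Phi(I-P)\Phi^\top$, the estimate $\xi_t$ has mean $K$.

Each user can compute its own rows of $A_t$. Indeed, a column of $E$ has the form $e=(\ell\hat\lambda)^{-1/2}\sum_jv_j\phi(z_j)$, where $(\hat\lambda,v)$ is a unit eigenpair of the public matrix $(\kappa(z_i,z_j)/\ell)_{i,j}$. Thus $\langle e,\phi(x)\rangle$ and $\langle e,\omega\rangle$ are known combinations of the values $\kappa(z_j,x)$ and $a(z_j)$.

The proximal step is carried out on a small Gram matrix, as in CEM. The rows held by user $m$ are marked by $[m]$.

**Algorithm 1: Variance Reduced DSPGD**

1. If $T>h\lambda$, construct $E$ and $P$ as in Section 4.1. Otherwise let $E$ be empty and $P=0$.
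2. Let $B_0$ be empty. For $t=1,\dots,T$:
   - User $m$ forms $W_t[m]=[B_{t-1}[m],A_t[m]]$ and uploads the upper triangle of $W_t[m]^\top W_t[m]$.
   - The server broadcasts the symmetric sum $\tilde G_t$.
   - For each unit eigenpair $(\sigma,v)$ of $\tilde G_t$ with $\sigma>\lambda$, in a common eigenbasis, the matrix $B_t[m]$ receives the column $\sqrt{g(\sigma)}\,W_t[m]v$. If there are more than $D$ such pairs, the algorithm stops and outputs zero.
3. Output $H=B_T/\sqrt T$.

Put $Z_{t+1}=B_tB_t^\top/t$. Without rounding, this is the DSPGD update
$$Z_{t+1}=\big((1-\eta_t)Z_t+\eta_t\xi_t-\eta_t\lambda I\big)_+,\qquad\eta_t=1/t.$$
Clusters are then obtained by applying a distributed linear k-means algorithm to the rows of $H$.

## 5 Theoretical Analysis

### 5.1 Convergence Analysis

**Theorem 1.** *For every dataset, every $T\ge1$ and all $\lambda,\delta\in(0,1)$, with probability at least $1-\delta$, Algorithm 1 completes all iterations and*
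$$\|Z_{T+1}-Z^*\|_F^2\le\varepsilon_T^2:=\min\Big\{\frac\lambda T,\ \frac{h\lambda^2}{T^2}\Big\}.$$

No eigengap, eigenvalue decay or smoothness of the kernel is assumed. The proof is in Appendix C and uses the lemmas of Appendices A and B.

### 5.2 Communication Cost Analysis

**Theorem 2.** *Algorithm 1 costs $O(T\lambda^{-2}L^6(L+\log M))$ bits. Hence error $\varepsilon$ is reached with probability at least $1-\delta$ at cost*
$$\tilde O\Big(\frac1{\lambda^2}+\frac1\lambda\min\Big\{\frac1{\varepsilon^2},\frac{\sqrt h}{\varepsilon}\Big\}\Big),$$
*where $\tilde O$ hides powers of $\log(2M/(\lambda\varepsilon\delta))$. The cost does not depend on $N$.*

The converse allows arbitrary messages, any number of rounds and unlimited computation.

**Theorem 3.** *For every integer $b\ge1$ there is $c_b>0$ with the following property. Let $\kappa(x,y)=e^{-\|x-y\|^2/2}$ on $\mathbb R^d$, and suppose that*
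$$\frac1{c_bd}\le\lambda\le\frac1{28},\qquad d^{-b/2}\le\varepsilon\le c_b\sqrt\lambda.$$
*Then there are a sample size $N$ and a set $\mathcal X$ of at most $2^d$ points of norm at most $\sqrt3$ such that every two-user protocol that has error $\varepsilon$ with probability at least $9/10$ on each input costs at least*
$$\frac{c_b}\lambda\min\Big\{\frac1{\varepsilon^2},\frac{\sqrt d}{\varepsilon}\Big\}\quad\text{bits.}$$

In this range, with $h=d$, the term $\lambda^{-2}$ of Theorem 2 is dominated by the other term. The bounds therefore agree up to logarithms in $d$, $\lambda$ and $\varepsilon$ simultaneously. Some lower limit on $\varepsilon$ is necessary, because at extreme accuracy it is cheaper to send a rounded histogram on $\mathcal X$. Both theorems are proved in Appendix D.

### 5.3 Approximate Ratio Analysis

For a partition into at most $k$ clusters, let $\Pi$ be the orthogonal projector onto the span of its indicator vectors. The kernel k-means cost is $f_K(\Pi)=\langle K,I-\Pi\rangle$, and its minimum is denoted by $\mathrm{OPT}$.

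**Theorem 4.** *Let $\tilde\Pi$ be a $\gamma$-approximate linear k-means solution for the rows of $H$. On the event of Theorem 1,*
$$f_K(\tilde\Pi)\le\gamma\,\mathrm{OPT}+k\lambda+\big((\gamma-1)\sqrt D+\sqrt{2k}\big)\varepsilon_T.$$
*If $s\ge1$ and $\lambda$ is at most the $(k+s)$-th largest eigenvalue of $K$, then*
$$f_K(\tilde\Pi)\le\gamma\Big(1+\frac ks+\frac{(\sqrt D+\sqrt{2k})\sqrt h}{sT}\Big)\mathrm{OPT}.$$

With the other parameters fixed, the last term is $\tilde O(1/T)$. The corresponding term in Anonymous (n.d., Theorem 3) is $O(1/\sqrt T)$. The proof is in Appendix E.

### 5.4 Privacy Analysis

**Theorem 5.** *Use synthesized landmarks. Let users add independent Laplace noise of scale*
$$s_0=\frac{20D^2T^2(1+J^2)}{N\epsilon_0}$$
*to each number before clipping and rounding it. Then the messages of Algorithm 1 are $\epsilon_0$-differentially private with respect to replacing one sample. Theorems 1, 2 and 4 remain valid if $2s_0\ln(20MD^2T/\delta)\le\tau$.*

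The last condition holds once $N\epsilon_0$ exceeds a polynomial in $M$, $T$, $1/\lambda$ and $L$. The final linear k-means step is not covered and needs its own privacy mechanism. The proof is in Appendix F.

## 6 Conclusion

The convergence rate of DSPGD was improved from $O(1/T)$ to $O(1/T^2)$, with an average cost per iteration that is polylogarithmic in $T$. The total communication was shown to be optimal up to logarithms for the high-dimensional Gaussian kernel. It remains open whether the same cost can be reached with both differential privacy and a polynomial-time server. The constants were not optimized, and no experiments are reported.

## References

Anonymous. A communication efficient federated kernel k-means. Manuscript under double-blind review, n.d.

M.-F. Balcan, Y. Liang, L. Song, D. Woodruff, and B. Xie. Communication efficient distributed kernel principal component analysis. *KDD*, 2016.

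K. Cheng, S. H.-C. Jiang, L. Wei, and Z. Wei. On the relative error of random Fourier features for preserving kernel distance. *ICLR*, 2023.

C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. *TCC*, 2006.

M. Ghashami, D. Perry, and J. M. Phillips. Streaming kernel principal component analysis. *AISTATS*, 2016.

P. Gopalan, R. Meka, P. Raghavendra, M. Singhal, and A. Wigderson. The communication complexity of distributed estimation. arXiv:2511.21015, 2025.

R. Gribonval, G. Blanchard, N. Keriven, and Y. Traonmilin. Compressive statistical learning with random feature moments. *Mathematical Statistics and Learning*, 2021.

U. Hadar, J. Liu, Y. Polyanskiy, and O. Shayevitz. Communication complexity of estimating correlations. *STOC*, 2019. Numbering follows arXiv:1901.09100.

M. Hardt and G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. *FOCS*, 2010.

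J. Kivinen and M. Warmuth. Exponentiated gradient versus gradient descent for linear predictors. *Information and Computation*, 1997.

G. Manku and R. Motwani. Approximate frequency counts over data streams. *VLDB*, 2002.

R. Meyer, C. Musco, C. Musco, and D. Woodruff. Hutch++: Optimal stochastic trace estimation. *SOSA*, 2021.

C. Musco and C. Musco. Recursive sampling for the Nyström method. *NeurIPS*, 2017.

I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 1994.

A. Rahimi and B. Recht. Random features for large-scale kernel machines. *NeurIPS 20*, 2008.

M. R. Rahmani, M. H. Yassaee, and M. R. Aref. Fundamental limits of distributed covariance matrix estimation via a conditional strong data processing inequality. arXiv:2507.16953, 2025.

J. Tropp. An introduction to matrix concentration inequalities. *Foundations and Trends in Machine Learning*, 2015.

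R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*, Cambridge University Press, 2012.

S. Wang, A. Gittens, and M. Mahoney. Scalable kernel k-means clustering with Nyström approximation: relative-error bounds. *JMLR*, 2019.

J. Wilson, V. Borovitskiy, A. Terenin, P. Mostowsky, and M. Deisenroth. Efficiently sampling functions from Gaussian process posteriors. *ICML*, 2020.

L. Zhang, T. Yang, J. Yi, R. Jin, and Z.-H. Zhou. Stochastic optimization for kernel PCA. *AAAI*, 2016.

## A Details of Landmark Synthesis

Appendices A to C allow an error of $\tau$ in each unclipped upload, although rounding contributes only $\tau/2$. They use the facts $L\ge\ln100$, $L^3\le e^L$ and $e^{-L}=\lambda\delta/(100T)$.

**Lemma 1.** *With probability at least $1-2e^{-L}$, the landmarks satisfy $8\|\hat\Sigma-\Sigma\|_F^2\le h\lambda^2/T$.*

*Proof.* Let $p$ be the empirical distribution of the data, and write $\Sigma_q=q(\phi\phi^\top)$. Put
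$$e_s=q_s(f_s)-p(f_s),\qquad u_s=q_s(f_s)-y_s.$$
Then $|u_s-e_s|\le M\tau\le n^{-1/2}$. Since $|f_s|\le1$, Hoeffding's lemma gives
$$\mathrm{KL}(p\|q_{s+1})-\mathrm{KL}(p\|q_s)=u_sp(f_s)+\ln q_s(e^{-u_sf_s})\le-u_se_s+\frac{u_s^2}2=\frac{(u_s-e_s)^2-e_s^2}2.$$
As $\mathrm{KL}(p\|q_1)\le h$, summing over $s$ yields $\sum_se_s^2\le2h+1\le3h$.

Let $\mathbb E_s$ denote expectation given the first $s-1$ pairs of features. Since $a_s$ and $a_s'$ are independent,
$$\mathbb E_se_s^2=\frac14\sum_{x,y}(q_s-p)(x)\,(q_s-p)(y)\,\kappa(x,y)^2=\frac14\|\Sigma_{q_s}-\Sigma\|_F^2.$$
A random variable $V\in[0,1]$ satisfies $\mathbb Ee^{-V}\le e^{-\mathbb EV/2}$. With $V_s=e_s^2/4$, it follows that $\exp\sum_s(\mathbb E_sV_s/2-V_s)$ has mean at most one. Hence, with probability at least $1-e^{-L}$,
$$\sum_s\|\Sigma_{q_s}-\Sigma\|_F^2\le24h+32L\le64hL.$$
By convexity, $\|\Sigma_{\bar q}-\Sigma\|_F\le8\sqrt{hL/n}$.

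Given $\bar q$, the variable $\|\hat\Sigma-\Sigma_{\bar q}\|_F$ has mean at most $\ell^{-1/2}$. Replacing one landmark changes it by at most $\sqrt2/\ell$. By McDiarmid's inequality, it is at most $(1+\sqrt L)/\sqrt\ell\le2\sqrt{hL/n}$ with probability at least $1-e^{-L}$. Thus
$$8\|\hat\Sigma-\Sigma\|_F^2\le800hL/n\le h\lambda^2/T.$$
For landmarks drawn from the data, only this last paragraph is needed, with $\bar q=p$. ∎

## B Details of Residual Features

The next inequality is the basic step in Pinelis (1994).

**Lemma 2.** *Let $y$ be a fixed vector in a Euclidean space, and let $V$ have mean zero and $\|V\|\le1$. Then*
$$\mathbb E\cosh\|y+V\|\le\cosh\|y\|\cdot\exp(\mathbb E\|V\|^2).$$

*Proof.* The Hessian of $F(y)=\cosh\|y\|$ has eigenvalues $\cosh\|y\|$ and $\sinh\|y\|/\|y\|$, so it is at most $F(y)I$. Also $F(y+uV)\le e^uF(y)$ for $u\in[0,1]$. Taylor's formula gives
$$\mathbb EF(y+V)\le F(y)\Big(1+\mathbb E\|V\|^2\int_0^1(1-u)e^u\,du\Big).$$
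The integral equals $e-2<1$. ∎

Let $Q$ be the spectral projector of $K$ for eigenvalues above $\lambda/2$, and put $w=\min\{1,h\lambda/T\}$. Note that $\varepsilon_T^2=w\lambda/T$ and $Tw\ge\lambda$.

**Lemma 3.** *If landmarks are used, fix them so that the conclusion of Lemma 1 holds. Then every entry of $\psi$ has absolute value at most $J/\sqrt N$, and*
$$\mathbb Ee^{\|\psi\|}\le2e,\qquad\mathbb E\|Q\psi\|^2\le w.$$
*The bound on the entries holds for arbitrary landmarks.*

*Proof.* When landmarks are used,
$$\frac\lambda4\|P\omega\|^2\le\omega^\top\hat\Sigma\omega=\frac1\ell\sum_ja(z_j)^2\le2.$$
Hence, in all cases, $|\langle(I-P)\omega,\phi(x)\rangle|\le\sqrt2+\sqrt{8/\lambda}\le\sqrt J$. This bounds the entries of $\psi$. It also shows that the $J$ independent symmetric summands of $\psi$ have norm at most one. Their second moments sum to $\operatorname{Tr}\Phi(I-P)\Phi^\top\le1$. Lemma 2 gives $\mathbb E\cosh\|\psi\|\le e$, and so $\mathbb Ee^{\|\psi\|}\le2e$.

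If $T\le h\lambda$, then $\mathbb E\|Q\psi\|^2\le1=w$. Otherwise take a singular value decomposition $\Phi=\sum_i\sqrt{\lambda_i}\,u_iv_i^\top$. Since $P$ commutes with $\hat\Sigma$,
$$(I-P)(\Sigma-\hat\Sigma)v_i=(\lambda_iI-\hat\Sigma)(I-P)v_i.$$
On the range of $I-P$, the matrix $\hat\Sigma$ has norm at most $\lambda/4$. For $\lambda_i>\lambda/2$, the right side therefore has norm at least $\frac{\lambda_i}2\|(I-P)v_i\|$. Consequently,
$$\mathbb E\|Q\psi\|^2=\sum_{\lambda_i>\lambda/2}\lambda_i\|(I-P)v_i\|^2\le\frac8\lambda\|\Sigma-\hat\Sigma\|_F^2\le\frac{h\lambda}T=w.\qquad∎$$

## C Proof of Theorem 1

Put $X_t=B_tB_t^\top$, $G_t=W_t^\top W_t$ and $R_t=W_tW_t^\top=X_{t-1}+\xi_t$. Rounding and rank are controlled first.

**Lemma 4.** *Suppose that all residual features up to iteration $t$ have norm at most $4L$. Then no clipping or early stop occurs up to iteration $t$, and*
$$\|X_t-(R_t-\lambda I)_+\|_*\le\frac\lambda{4T}.\tag{3}$$

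*Proof.* The proof is by induction on $t$. Each $\xi_u$ with $u\le t$ has trace at most $1+16L^2\le17L^2$. Since $X_u=W_ug(\tilde G_u)W_u^\top\preceq R_u$, it follows that $\|W_t\|_F^2\le17L^2T$. Thus nothing is clipped.

The matrix $W_t$ has at most $3D$ columns, so
$$\|\tilde G_t-G_t\|_F\le3DM\tau=\frac{\lambda^2}{68L^2T^2}.$$
Moreover, $(R_t-\lambda I)_+=W_tg(G_t)W_t^\top$. By (1), the left side of (3) is at most $\|W_t\|_F^2\|\tilde G_t-G_t\|_F/\lambda\le\lambda/(4T)$.

It remains to count the columns of $B_t$. For $X\succeq0$ and $j\ge1$, define
$$\Psi_j(X)=\frac1j\sum_i\min\{\lambda_i(X),j\lambda\}.$$
Mirsky's inequality $\sum_i|\lambda_i(X)-\lambda_i(X')|\le\|X-X'\|_*$ shows that $\Psi_j$ is $(1/j)$-Lipschitz in nuclear norm. For $s\ge0$,
$$\frac{\min\{(s-\lambda)_+,\,j\lambda\}}j\le\frac{\min\{s,\,(j+1)\lambda\}}{j+1}.$$
Together with (3), these facts give
$$\Psi_j(R_u)\le\Psi_{j+1}(R_{u-1})+18L^2/j\qquad(u\le t),$$
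where $R_0=0$. Iterating yields $\Psi_1(R_t)\le18L^2(1+\ln t)\le18L^3$.

Hence $R_t$, and therefore $G_t$, has at most $36L^3/\lambda\le D$ eigenvalues above $\lambda/2$. Since $\|\tilde G_t-G_t\|\le\lambda/2$, the matrix $\tilde G_t$ has at most $D$ eigenvalues above $\lambda$. ∎

From now on, the landmarks are fixed as in Lemma 3.

**Truncation.** Let $\bar\psi=\psi\mathbf 1\{\|\psi\|\le4L\}$. Since $DT\le5.01\,\delta e^{2L}$, Lemma 3 shows that some residual feature differs from its truncation with probability at most $2e\,DTe^{-4L}\le0.01\delta$. The function $s^2e^{-s}$ decreases for $s\ge2$, so
$$\|\mathbb E\psi\psi^\top-\mathbb E\bar\psi\bar\psi^\top\|_F\le2e\cdot16L^2e^{-4L}\le e^{-L}\le\frac\lambda{100T}.\tag{4}$$

**The noise outside the leading eigenspace stays below the threshold.** The following case of Tropp (2015, Theorem 7.2.1) is used. If $S_j\succeq0$ are independent, $\sum_j\mathbb ES_j\preceq\Lambda$ and $\|S_j\|\le R\le\|\Lambda\|$, then
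$$\Pr\Big[\big\|\textstyle\sum_jS_j\big\|\ge2\|\Lambda\|\Big]\le\frac{2\operatorname{Tr}\Lambda}{\|\Lambda\|}\,(e/4)^{\|\Lambda\|/R}.$$

Put $\bar Q=I-Q$ and take
$$S_j=\frac1D\bar Q\big(\Phi P\Phi^\top+\bar\psi_{t,j}\bar\psi_{t,j}^\top\big)\bar Q,\qquad R=\frac{17L^2}D.$$
Let $\Lambda$ be $\bar QK\bar Q$ with its largest eigenvalue raised to $\lambda/2$. Then $\operatorname{Tr}\Lambda\le3/2$ and $\|\Lambda\|/R\ge14L$, so the probability above is at most $6e^{-L}/\lambda=0.06\delta/T$.

Let $\mathcal G_t$ be the event that, for every $u\le t$, all features of iteration $u$ have norm at most $4L$ and $\bar Q\xi_u\bar Q\preceq\lambda I$. The preceding bounds give $\Pr[\mathcal G_T]\ge1-0.07\delta$.

**That noise does not enter the recursion.** On $\mathcal G_t$,
$$tZ^*=\big((t-1)Z^*+K+\bar Q(\xi_t-K)\bar Q-\lambda I\big)_+.\tag{5}$$
To see this, note that the matrix in parentheses commutes with $Q$. On the range of $\bar Q$, it equals $\bar Q\xi_t\bar Q-\lambda I\preceq0$, and $Z^*$ vanishes there. On an eigenvector of $K$ in the range of $Q$, it has eigenvalue $(t-1)(\lambda_i-\lambda)_++\lambda_i-\lambda$. The positive part of this number is $t(\lambda_i-\lambda)_+$.

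Define $\mathcal L(A)=A-\bar QA\bar Q$, which is an orthogonal projection for the Frobenius inner product. Put
$$Y_t=X_t-tZ^*,\qquad V_{t,j}=\mathcal L\big(\bar\psi_{t,j}\bar\psi_{t,j}^\top-\mathbb E\bar\psi\bar\psi^\top\big),\qquad\zeta=\frac{0.26\lambda}T.$$
The difference between $R_t-\lambda I$ and the matrix in parentheses in (5) is $Y_{t-1}+\mathcal L(\xi_t-K)$. By (1), (3) and (4), on $\mathcal G_t$,
$$\|Y_t\|_F\le\Big\|Y_{t-1}+\frac1D\sum_jV_{t,j}\Big\|_F+\zeta.\tag{6}$$

**Concentration.** The $V_{t,j}$ are independent and centered, with $\|V_{t,j}\|_F\le17L^2$. For every vector $x$,
$$\|\mathcal L(xx^\top)\|_F^2=\|x\|^4-\|\bar Qx\|^4\le2\|x\|^2\|Qx\|^2.$$
Lemma 3 therefore gives $\mathbb E\|V_{t,j}\|_F^2\le v:=32L^2w$.

Set $\theta=\sqrt{DL/(Tv)}$. From $Tw\ge\lambda$ and $D\ge500L^3/\lambda$, it follows that $17L^2\theta/D\le1$. Apply (6), bound $\mathbf 1_{\mathcal G_t}$ by $\mathbf 1_{\mathcal G_{t-1}}$, and use Lemma 2 once for each $j$. This gives
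$$\mathbb E\big[\mathbf 1_{\mathcal G_t}\cosh(\theta\|Y_t\|_F)\big]\le e^{\theta\zeta+\theta^2v/D}\,\mathbb E\big[\mathbf 1_{\mathcal G_{t-1}}\cosh(\theta\|Y_{t-1}\|_F)\big].$$
Since $Y_0=0$, the expectation at time $T$ is at most $e^{\theta T\zeta+L}$. By Markov's inequality, the probability that $\mathcal G_T$ holds and $\|Y_T\|_F>T\zeta+2L/\theta$ is at most $2e^{-L}$. Outside all the failure events,
$$\|Z_{T+1}-Z^*\|_F\le\zeta+2\sqrt{\frac{32L^3w}{DT}}\le0.26\frac\lambda T+0.51\sqrt{\frac{w\lambda}T}\le\varepsilon_T.$$
Including Lemma 1, the total failure probability is at most $0.07\delta+4e^{-L}\le\delta/2$. ∎

## D Proofs of Theorems 2 and 3

### D.1 Proof of Theorem 2

By the stopping rule, each user uploads at most $n+9D^2T\le10D^2T$ numbers and receives at most $9D^2T$ numbers. Each number takes $O(\log(ML^2T/\tau))=O(L+\log M)$ bits. Landmarks are used only when $T>h\lambda$. In that case $n\ge h$, so they take $\ell h\le2n$ bits. This proves the first claim.

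The second claim follows from Theorem 1 with $T=\lceil\min\{\lambda/\varepsilon^2,\lambda\sqrt h/\varepsilon\}\rceil$. ∎

### D.2 Tools and Parameters for Theorem 3

Apart from $K$, $Z^*$, $g$, $H$ and the symbols in Theorem 3, the notation in the rest of Appendix D is local. Two published results are used.

**Fact A** (Hadar et al., 2019, Theorems 4 and 5 and inequality (10)). Two parties hold $x$ and $y$, whose coordinate pairs are independent standard Gaussian pairs with correlation $\rho_0$. They exchange at most $B$ bits, using private and shared randomness. Let $\mathsf P_{\rho_0}$ be the joint law of $y$, the transcript and the shared randomness. Then $\mathrm{KL}(\mathsf P_{\rho_0}\|\mathsf P_0)\le\rho_0^2B$, measured in bits.

**Fact B** (Vershynin, 2012, Remark 5.40). Consider $p\ge m$ independent copies of a random vector in $\mathbb R^m$ with subgaussian norm $O(1)$. With probability at least $0.99$, their empirical second-moment matrix is within $O(\sqrt{m/p})$ of its mean in spectral norm.

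A small constant $\eta>0$ is chosen depending on $b$, and then $c_b$ is chosen small depending on $\eta$ and $b$. Constants hidden in $\lesssim$ and $\asymp$ depend only on $b$, and not on $\eta$. Put
$$r=\Big\lfloor\frac1{28\lambda}\Big\rfloor,\qquad p=\Big\lfloor\min\Big\{\frac d3,\frac{\eta^2}{4\varepsilon^2}\Big\}\Big\rfloor,\qquad\rho=\frac1{\eta\sqrt p}.$$
Let $n$ be the largest power of two not exceeding $1/(\varepsilon\sqrt p)$. The hypotheses imply
$$r\asymp1/\lambda,\qquad\rho\sqrt r\le\eta,\qquad1/\eta\le n\le d^{b/2},\qquad\varepsilon\le\eta\rho/n.\tag{7}$$
Factor $n=q_1\cdots q_b$ into powers of two with $q_j\le2\sqrt d$. The elements of $\mathcal I=[q_1]\times\dots\times[q_b]$ are called blocks.

### D.3 The Hard Instance

**Hidden matrices.** By Fact B, at least half of all $r\times r$ sign matrices have norm at most $C_1\sqrt r$, for an absolute constant $C_1$. A Hamming ball of radius $r^2/4$ contains at most a fraction $e^{-r^2/8}$ of all sign matrices. Greedy packing, or a pair $\{\sigma,-\sigma\}$ for small $r$, therefore gives a set $\mathcal S$ of such matrices with pairwise Frobenius distances at least $r$ and
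$$\log_2|\mathcal S|\ge\max\Big\{1,\frac{r^2}{8\ln2}-1\Big\}\ge0.09r^2.$$
Draw $\sigma_i\in\mathcal S$ uniformly and independently for $i\in\mathcal I$. Put $O_i=\sigma_i/(C_1\sqrt r)$, so that $\|O_i\|\le1$.

**Correlated vectors.** Let $\rho_0=C_1\rho\sqrt r<1$. Independently for $i\in\mathcal I$ and $l\in[p]$, draw standard Gaussian vectors $x_{il},y_{il}\in\mathbb R^r$ with cross-covariance $\rho_0I$, and an independent standard Gaussian vector $x'_{il}$. Define $r\times p$ matrices $U_i$ and $V_i$ whose $l$-th columns are, respectively,
$$p^{-1/2}\operatorname{sign}\big(O_i^\top x_{il}+(I-O_i^\top O_i)^{1/2}x'_{il}\big),\qquad p^{-1/2}\operatorname{sign}(y_{il}).$$
Their rows $u_{ic}$ and $v_{ic}$, $c\in[r]$, are unit vectors.

Given $\sigma=(\sigma_i)$, each of $U_i$ and $V_i$ has independent uniform signs. By the Gaussian arcsine law,
$$\mathbb E[V_iU_i^\top\mid\sigma]=\rho'\sigma_i,\qquad\rho'=\tfrac2\pi\arcsin\rho\in[2\rho/\pi,\rho].$$
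The inner product of any two different rows, among all $2nr$ rows, has second moment at most $\rho^2+1/p\le4\rho^2$.

**Samples.** For $s\in\{\pm1\}^b$, put $\chi(s)=\prod_js_j$ and
$$a(i,s)=b^{-1/2}(s_1e_{i_1},\dots,s_be_{i_b})\in\mathbb R^{q_1+\dots+q_b},$$
where the $e_j$ are standard basis vectors. A sample has three parts, called its label, address and payload. Each index $(i,s,c,t)$ with $t=\pm1$ gives three samples:

| Holder | Type | Sample |
|---|---|---|
| Alice | source | $(te_c,\ a(i,s),\ t\chi(s)u_{ic})$ |
| Bob | anchor | $(te_c,\ a(i,s),\ 0)$ |
| Bob | probe | $(0,\ a(i,s),\ tv_{ic})$ |

With $\nu=2^{b+1}$, there are $N=3\nu nr$ samples, and $N\lambda\asymp n$. Their norms are at most $\sqrt3$. Since $d\ge28/c_b$ is large, their dimension is at most $r+2b\sqrt d+p\le d$. They lie in a fixed set of size at most $(2r+1)2^bn(2^p+1)\le2^d$.

The Gaussian kernel is a product over the three parts. Its address factor is
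$$\kappa_{\rm a}(i,s;i',s')=e^{-1}\prod_j\exp\big(s_js_j'\mathbf 1\{i_j=i_j'\}/b\big).$$
Summing one coordinate at a time gives
$$\sum_s\chi(s)\kappa_{\rm a}(i,s;i',s')=e^{-1}\big(2\sinh\tfrac1b\big)^b\chi(s')\mathbf 1\{i=i'\},\qquad\sum_{i',s'}\kappa_{\rm a}(i,s;i',s')=2^bn\bar\kappa,\tag{8}$$
where $\bar\kappa\ge e^{-1}$ does not depend on $(i,s)$.

**Test matrices.** The following $N\times r$ matrices are specified by the nonzero entries of their column $c$.

- $W_i$ has entry $t\chi(s)$ at each probe $(i,s,c,t)$ of block $i$.
- $A_i$ has entry $t$ at each source $(i,s,c,t)$ of block $i$.
- $Y$ has entry $t$ at each anchor $(i,s,c,t)$ of every block.

Put $Y'=\sum_iA_i$. The columns of all the $W_i$ and $A_i$ are orthogonal and have norm $\sqrt\nu$. Also $Y^\top Y=\nu nI$, $A_i^\top Y=0$ and $A_i^\top Y'=\nu I$.

Both $W_i$ and $Y$ are supported on Bob's samples. Bob can therefore compute $W_i^\top HH^\top Y$ from his own output.

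### D.4 Recovering the Hidden Matrices

Let $\beta=e^{-1/2}$ and $\mu=(1+\beta^2)(1-e^{-2})\bar\kappa/(6r)$. Then $\mu\ge1/(14r)\ge2\lambda$, so $g(\mu)\in[1/2,1]$.

**Lemma 5.** *The matrix*
$$R=g(K)Y-\frac{g(\mu)}{1+\beta^2}(Y+\beta Y')$$
*satisfies $\|R\|_F\lesssim\eta\sqrt{nr}$ with probability at least $0.99$.*

*Proof.* Write $w_x$ for the payload of a sample $x$. Let $K_0$ be obtained from $K$ by deleting the factor $e^{\langle w_x,w_y\rangle}$ from entry $(x,y)$, and put $K_1=K-K_0$.

The label factor satisfies
$$\sum_{t'}t'\kappa(te_c,t'e_{c'})=(1-e^{-2})\,t\,\mathbf 1\{c=c'\},\qquad\sum_{t'}t'\kappa(0,t'e_{c'})=0.$$
With (8), this gives
$$K_0Y=\frac\mu{1+\beta^2}(Y+\beta Y'),\qquad K_0Y'=\beta K_0Y.$$
Hence $Y_+=Y+\beta Y'$ and $Y_-=\beta Y-Y'$ satisfy $K_0Y_+=\mu Y_+$ and $K_0Y_-=0$. Moreover, $Y=(Y_++\beta Y_-)/(1+\beta^2)$. Anchors have zero payload, so $K_1Y=0$.

By the spectral theorem, $\|g(K)z-g(\mu')z\|\le\|Kz-\mu'z\|/\lambda$ for every vector $z$ and number $\mu'$. Apply this to the columns of $Y_+$ with $\mu'=\mu$, and to those of $Y_-$ with $\mu'=0$. The result is
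$$\|R\|_F\le\frac{2\beta}{1+\beta^2}\cdot\frac{\|K_1Y'\|_F}\lambda\le\frac{\|K_1Y'\|_F}\lambda.$$

Since $|K_1(x,y)|\le|\langle w_x,w_y\rangle|/N$,
$$|(K_1Y')_{x,c}|\le\frac\nu N\sum_i|\langle w_x,u_{ic}\rangle|.$$
By Minkowski's inequality, the sum has $L_2$ norm at most $2n\rho+1$ when $x$ is one of the $\nu n$ sources with index $c$. For all other $x$, its $L_2$ norm is at most $2n\rho$. Therefore, by (7),
$$\mathbb E\|R\|_F^2\le\frac{\nu^2r}{\lambda^2N^2}\big(8n^2\rho^2N+2\nu n\big)\lesssim nr\,(r\rho^2+n^{-2})\lesssim\eta^2nr.$$
Markov's inequality completes the proof. ∎

**Lemma 6.** *From the output of a protocol as in Theorem 3, Bob can compute estimates $\hat\sigma_i\in\mathcal S$ with*
$$\frac1n\sum_i\Pr[\hat\sigma_i\ne\sigma_i]\le\frac18.$$

*Proof.* Let $\sinh[\cdot]$ act entrywise, and put
$$\alpha=2e^{-2}\big(2\sinh\tfrac1b\big)^b,\qquad S_i=\frac{\alpha\beta}N\sinh[V_iU_i^\top],\qquad F_i=\frac\alpha N\sinh[V_iV_i^\top].$$
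Row $c$ of $W_i^\top K$ is found by summing over $t$ and applying (8) to the sum over $s$. It vanishes at anchors and outside block $i$. At the source $(i,s',c',t')$ it equals $t'(S_i)_{cc'}$. At the probe with the same index it equals $t'\chi(s')(F_i)_{cc'}$. Thus
$$W_i^\top K=S_iA_i^\top+F_iW_i^\top.\tag{9}$$

Condition on $\sigma$, stack $U_i$ on $V_i$, and multiply by $\sqrt p$. The columns are independent and identically distributed. They have subgaussian norm $O(1)$, because each half is a uniform sign vector. By Fact B, with probability at least $0.99$,
$$\|V_iU_i^\top-\rho'\sigma_i\|\lesssim\sqrt{r/p}=\eta\rho\sqrt r,\qquad\|V_iV_i^\top\|\le2.$$
Call such a block good.

For a good block, $\|V_iU_i^\top\|\lesssim\rho\sqrt r\le\eta$. The spectral norm is submultiplicative under entrywise products. The power series of $\sinh$ therefore gives
$$\Big\|S_i-\frac{\alpha\beta\rho'}N\sigma_i\Big\|\lesssim\frac{\eta\rho\sqrt r}N,\qquad\|S_i\|\lesssim\frac{\rho\sqrt r}N,\qquad\frac{\|F_i\|}\lambda\lesssim\frac1n\le\eta.\tag{10}$$

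Let $W$ and $A$ concatenate the $W_i$ and $A_i$ of the good blocks. Let $S$ and $F$ be the corresponding block diagonal matrices. Define $g_j(s)=g(s)/s^j$, with value zero for $s\le\lambda$. Then $g_j(K)=Kg_{j+1}(K)$ and $\|g_j(K)\|\le\lambda^{-j}$. Repeated use of (9) yields
$$W^\top Z^*Y=\sum_{j\ge0}F^jSA^\top g_j(K)Y,$$
where the remainder tends to zero because $\|F\|\le\lambda/2$ for small $\eta$.

Define the public number
$$\theta=\frac{g(\mu)\beta^2\nu\alpha\rho'}{(1+\beta^2)N}\asymp\frac\rho{nr}.$$
Suppose that the protocol succeeds and that the event of Lemma 5 holds. Over the good blocks, the difference between $W_i^\top HH^\top Y$ and $\theta\sigma_i$ is a sum of four parts, bounded as follows in Frobenius norm.

1. The terms with $j\ge1$ contribute $\lesssim\eta\|S\|\|Y\|_F\lesssim\eta\rho/\sqrt n$.
2. In the term $j=0$, the matrix $R$ contributes $\|SA^\top R\|_F\lesssim\eta\rho/\sqrt n$.
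3. The rest of that term equals $\frac{g(\mu)\beta\nu}{1+\beta^2}S_i$ in block $i$. By (10), its total distance from the matrices $\theta\sigma_i$ is $\lesssim\sqrt{nr}\cdot\eta\rho\sqrt r/N\lesssim\eta\rho/\sqrt n$.
4. The protocol's error contributes at most $\|W\|\|Y\|\varepsilon\le\nu\sqrt n\,\varepsilon\lesssim\eta\rho/\sqrt n$, by (7).

Consequently,
$$\sum_{i\text{ good}}\|W_i^\top HH^\top Y-\theta\sigma_i\|_F^2\lesssim\eta^2\rho^2/n.$$

Bob takes $\hat\sigma_i$ to be an element of $\mathcal S$ nearest to $W_i^\top HH^\top Y/\theta$. A wrongly decoded good block contributes at least $(\theta r/2)^2\asymp\rho^2/n^2$ to the last sum. The number of such blocks is therefore $\lesssim\eta^2n$, which is at most $n/200$ for small $\eta$.

Adding the failure probabilities of the protocol, of Lemma 5 and of a block being good, the average error probability is at most $0.1+0.01+0.01+0.005=1/8$. ∎

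### D.5 Proof of Theorem 3

The server has no input, so Bob can simulate it. A protocol of cost $B$ then becomes a two-party protocol with at most $B$ bits. All of its coins may be taken to be shared.

Fix $\sigma$. Alice constructs her samples from $x$ and her private vectors $x'$, and Bob constructs his from $y$. Running the protocol on these samples is a $B$-bit protocol on $(x,y)$. Let $\mathsf P_\sigma$ be the law of Bob's view, which consists of $y$, the transcript and the shared randomness.

If the correlation $\rho_0$ is replaced by zero, the $U_i$ have uniform signs and are independent of $y$. The resulting law $\mathsf P_0$ of the view therefore does not depend on $\sigma$. Fact A gives
$$I(\sigma;\text{view})\le\mathbb E_\sigma\,\mathrm{KL}(\mathsf P_\sigma\|\mathsf P_0)\le\rho_0^2B.$$

On the other hand, the $\sigma_i$ are independent, and the binary entropy of $1/8$ is below $0.55$. Lemma 6, Fano's inequality and the concavity of entropy give
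$$I(\sigma;\text{view})\ge\sum_iI(\sigma_i;\hat\sigma_i)\ge n\Big(\frac78\log_2|\mathcal S|-0.55\Big)\ge0.3\,n\log_2|\mathcal S|\ge\frac{nr^2}{40}.$$

Since $\rho_0^2=C_1^2r/(\eta^2p)$ and $n\ge1/(2\varepsilon\sqrt p)$, it follows for sufficiently small $c_b$ that
$$B\ge\frac{\eta^2nrp}{40C_1^2}\ge\frac{\eta^2r\sqrt p}{80C_1^2\,\varepsilon}\ge\frac{c_b}\lambda\min\Big\{\frac1{\varepsilon^2},\frac{\sqrt d}\varepsilon\Big\}.\qquad∎$$

## E Proof of Theorem 4

Write $Z=HH^\top$, and let $\Pi^*$ be optimal for $K$. The linear k-means cost of $\Pi$ on the rows of $H$ is $\langle Z,I-\Pi\rangle$. The inequality $\langle Z,I-\tilde\Pi\rangle\le\gamma\langle Z,I-\Pi^*\rangle$ rearranges to
$$f_K(\tilde\Pi)\le\gamma\,\mathrm{OPT}+(\gamma-1)\langle Z-K,I-\Pi^*\rangle+\langle K-Z,\Pi^*-\tilde\Pi\rangle.$$

The matrix $Z-Z^*\preceq Z$ has at most $D$ positive eigenvalues. Since $Z^*\preceq K$,
$$\langle Z-K,I-\Pi^*\rangle\le\operatorname{Tr}(Z-Z^*)_+\le\sqrt D\,\varepsilon_T.$$
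Also $0\preceq K-Z^*\preceq\lambda I$ and $\|\Pi^*-\tilde\Pi\|_F\le\sqrt{2k}$. The last inner product is therefore at most $k\lambda+\sqrt{2k}\,\varepsilon_T$, which proves the first claim.

For the second claim, use $\mathrm{OPT}\ge\sum_{i>k}\lambda_i(K)\ge s\lambda$ and $\varepsilon_T\le\lambda\sqrt h/T$. ∎

## F Proof of Theorem 5

Fix the shared randomness and all earlier messages. The row of $W_t$ that belongs to a sample $x$ then depends only on $x$.

By Lemma 3, each row of $A_t$ has squared norm at most $(1+J^2)/N$. Passing from $W_t$ to $B_t$ does not increase row norms. Each row of $W_t$ thus has squared norm at most $T(1+J^2)/N$.

Replacing one sample consequently changes each exact upload of its owner by at most $2T(1+J^2)/N$. This also holds for the sums of Section 4.1, since $|f_s|\le1$. The exact uploads of the other users do not change. The owner uploads at most $10D^2T$ numbers, so the Laplace densities of any sequence of noisy uploads differ by a factor of at most
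$$\exp\Big(\frac{10D^2T\cdot2T(1+J^2)}{Ns_0}\Big)=e^{\epsilon_0}.$$
Clipping, rounding and all server messages are post-processing. This proves differential privacy in the sense of Dwork et al. (2006).

For the accuracy claim, draw all $10MD^2T$ noise values in advance. Under the stated condition, all of them have magnitude at most $\tau/2$ with probability at least $1-\delta/2$. Condition on such values. Each unclipped upload then has error at most $\tau$, as Appendices A to C allow, and those arguments fail with probability at most $\delta/2$. Theorem 1 follows, and the proofs of Theorems 2 and 4 are unchanged. ∎
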